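\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathrm{E}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\eSW}{\overline{\mathrm{SW}}}
\newcommand{\Aeq}{A_{\epsilon}^{\mathrm{eq}}}
\newcommand{\eAeq}{\overline{A}_{\epsilon}^{\mathrm{eq}}}
\newcommand{\efu}{\overline{u}}
\newcommand{\efa}{\overline{a}}

\title{\LARGE \bf A Short Regret Analysis of Decentralized Optimal\\ Equilibrium Learning Over Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the $O(\varepsilon T+\log T)$ regret bound of Kiremitci and Sayin for learning a socially optimal equilibrium over random communication networks. We compare all of an agent's counters with one signed sum and apply Markov's inequality once. The proof needs no frequency estimates and no auxiliary lemmas. It also shortens exploration from $O(\log T/q_m^2)$ to $O(\log T/q_m)$ phases, where $q_m$ is a lower bound on the probability of hearing from every agent, and it removes the linear term for small $\varepsilon$. We prove the theorem with two conditions that its original proof uses but its statement omits: only fully received signal profiles are counted, and the optimum is robust to exploration. Examples show that the statement fails without either condition. For the originally printed rule, which also counts partially received profiles, we prove the bound when the tables are deep enough.
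\end{abstract}

\section{INTRODUCTION}

A game can have many equilibria of very different social value. Selecting the best one is difficult when each agent sees only its own payoffs, since no agent can then evaluate the welfare of an outcome or test whether it is stable. The payoff-based dynamics of \cite{Marden14,Pradelski12} select efficient outcomes or equilibria in the sense of stochastic stability, and \cite{Menon13} uses binary messages to relax the structural condition of \cite{Marden14}. These guarantees are asymptotic.

More recently, Kiremitci, Donmez and Sayin obtained finite-time guarantees from randomized \textit{content/discontent} bits that are broadcast to all agents, first for welfare maximization \cite{KDSa} and then for equilibrium selection \cite{KDSb}. Kiremitci and Sayin \cite{KS} replaced broadcasting by relaying over Erd\H{o}s--R\'enyi graphs, using tables that store the last $m$ phases. Their Theorem~1 states that $O(\log T/q_m^2)$ exploration phases give expected regret $O(\varepsilon T+\log T)$, where $\varepsilon$ is the in-phase exploration rate.

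The proof in \cite{KS}, the only one we know, estimates the frequency of each action profile on each of $m$ residue classes of phases. It applies Hoeffding's inequality to every estimate and recombines them by union bounds. It then passes to the agents' decisions through a separation lemma and an identification proposition from \cite{KDSa}, and takes the term $\varepsilon T$ from a perturbation lemma for stochastic games in \cite{KDSb}.

This paper shows that no frequency has to be estimated. Given the graphs, an agent's error probability is at most a product with one factor per phase. No factor exceeds one, so the factors that cause dependence can be deleted.

We first make the statement precise. Regret is always $O(T)$, so the bound has content only if its constants are independent of $\varepsilon$, and we read it that way. The statement printed in \cite{KS} is then false unless two features of its proof are made part of it. First, that proof counts a phase only when all signals have arrived \cite[Eq.~(24)]{KS}, whereas the printed polling rule ignores missing signals. Second, the perturbation lemma is imported from a setting with continuity and non-degeneracy hypotheses \cite[Assumptions~1 and~2]{KDSb}. We use the counter of that proof and, for the offset term only, a weaker form of these hypotheses.

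Our contributions are: (i) a short proof of the theorem so understood, for every number of agents, table depth and link probability, with a sharper bound (Theorem~\ref{thm:main}); (ii) the same order of regret for the printed polling rule with deep tables (Proposition~\ref{prop:partial}); (iii) counterexamples showing that neither correction can be omitted. The proof of (i) does not use (ii) or (iii).

Our tools are classical. The exponential moment method goes back to Bernstein and Chernoff \cite{Chernoff52}, and sharp exponential bounds for the empirical mode of independent samples appear in \cite{Arnal24}. Conditioning on the network inside a Chernoff bound is familiar in distributed detection \cite{Bajovic10}. The idea of weighing the best profile against all others combined is from \cite{KDSa}. Spacing phases $m$ apart to obtain independence is used in \cite{KS} and, earlier, in \cite{Hoeffding63}. The simplification comes from combining these ideas so that a single sum and a single residue class suffice.

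Sections~\ref{sec:problem} and~\ref{sec:dynamics} recall the model and the dynamics. Section~\ref{sec:results} contains the results and their proofs, Section~\ref{sec:examples} the counterexamples, and Section~\ref{sec:conclusion} closing remarks.

\section{PROBLEM FORMULATION}\label{sec:problem}

Agents $i\in\mathcal N=\{1,\ldots,n\}$, $n\ge2$, repeatedly play a game with finite action sets $A^i$ and payoffs $u^i:A\to\mathbb R$, where $A=\prod_i A^i$. For tolerances $\epsilon^i\ge0$, the equilibrium set
\begin{equation}\label{eq:eqset}
\Aeq:=\Big\{a: u^i(a)\ge\max_{\tilde a^i}u^i(\tilde a^i,a^{-i})-\epsilon^i\ \ \forall i\Big\}
\end{equation}
is taken to be non-empty. The welfare of a profile is
\begin{equation}\label{eq:SW}
\SW(a):=\sum_{i}w^i g^i(u^i(a)),
\end{equation}
where $w^i>0$ and $g^i$ is an increasing real function on an interval containing the payoffs of agent $i$. An equilibrium is \emph{optimal} if it attains $\SW^*:=\max_{a\in\Aeq}\SW(a)$. The regret of the play $a_1,\ldots,a_T$ is
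\[
R_T:=\sum_{t=1}^T\big(\SW^*-\SW(a_t)\big).
\]
Each stage costs at most $\Xi:=\SW^*-\min_a\SW(a)$.

\section{DECENTRALIZED OPTIMAL EQUILIBRIUM LEARNING OVER NETWORKS}\label{sec:dynamics}

We recall the Decentralized Optimal Equilibrium Learning (DOEL) dynamics of \cite{KDSb} and their networked version \cite{KS}.

\subsection{DOEL Dynamics}

Exploration consists of $K$ phases of $\kappa$ stages. In phase $k$, agent $i$ draws $a^i_{(k)}$ uniformly from $A^i$. At each stage of the phase it plays $a^i_{(k)}$ with probability $1-\varepsilon^i$ and a uniform action otherwise. Here $\varepsilon^i\in(0,1)$, and we set $\varepsilon:=\max_i\varepsilon^i$.

Let $\hat u^i_{(k)}(a^i)$ be the agent's average payoff from $a^i$ during the phase. If $\hat u^i_{(k)}(a^i_{(k)})\ge\max_{a^i}\hat u^i_{(k)}(a^i)-\epsilon^i$, it sets its signal $s^i_k=1$ (content) with probability
\[
\xi^{\,w^i\left(C^i-g^i(\hat u^i_{(k)}(a^i_{(k)}))\right)},
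\]
where $\xi\in(0,1)$ and $C^i\ge\max_a g^i(u^i(a))$. In all other cases $s^i_k=0$. All randomizations are independent. We write $s_k:=\prod_i s^i_k$ and $C:=\sum_i w^iC^i$.

Agent $i$ keeps counters $c^i(a^i)$, initially zero, and adds one to $c^i(a^i_{(k)})$ if it \emph{endorses} phase $k$. Under broadcasting, this happens when $s_k=1$. After phase $K$ the agent commits to some $\hat a^i\in\argmax c^i$, with ties broken arbitrarily.

\subsection{Networked-DOEL Dynamics}

In phase $k$, messages travel only along the edges of an undirected graph $G_k$ on $\mathcal N$.

\textit{Table Fusion:} Each agent stores one column for each of the last $m$ phases. Column $k$ lists the signals $s^j_k$ known to the agent, beginning with its own. In each of the phases $k,\ldots,k+m-1$, the agent merges this column with its neighbors' copies. Links can fail but do not corrupt entries, so merging takes the union of the known entries. Let $r^i_k\in\{0,1\}$ indicate that agent $i$ knows all $n$ entries after these $m$ exchanges. It is a function of $G_k,\ldots,G_{k+m-1}$ alone.

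\textit{Temporal Polling:} Each of the $m$ successive versions of column $k$ may cast a vote, equal to the product of its known entries. Phase $k\le K-m+1$ is endorsed if some vote is cast and at least half of the votes are $1$.

Under \emph{complete-column polling}, only versions with all $n$ entries vote. Every vote then equals $s_k$, and the final counters are
\begin{equation}\label{eq:counter}
c^i(a^i)=\sum_{k=1}^{K-m+1}r^i_k\,s_k\,\mathbb I_{\{a^i_{(k)}=a^i\}}.
\end{equation}
These are the counters analyzed in \cite[Eqs.~(24), (30), (31)]{KS}. Under \emph{partial-column polling}, all $m$ versions vote. This is the rule printed in \cite[Eqs.~(15), (16)]{KS}.

\section{ANALYTICAL RESULTS}\label{sec:results}

Let the graphs $G_k$ be independent $G(n,p)$ graphs with $p\in(0,1]$, independent also of the agents' randomizations. A column of agent $i$ is complete whenever $i$ is linked directly to each other agent at least once in the window. Hence
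\begin{equation}\label{eq:q}
\E[r^i_k]\ge q_m:=\big(1-(1-p)^m\big)^{n-1}.
\end{equation}

The \emph{effective payoff} $\efu^i(a)$ is the expected payoff of $a^i$ when every other agent $j$ independently plays $a^j$ with probability $1-\varepsilon^j$ and uniformly otherwise. Substituting $\efu^i$ for $u^i$ in \eqref{eq:eqset} and \eqref{eq:SW} defines $\eAeq$ and $\eSW$. Put $M:=|\eAeq|$. The first two assumptions are those of \cite{KS}.

\begin{assumption}\label{as:gap}
The set $\eAeq$ is non-empty, and $\eSW$ has a unique maximizer $\efa^*$ on it. If $M\ge2$, the gap $\Xi_o$ between the largest and second largest values of $\eSW$ on $\eAeq$ satisfies $\xi<(M+\delta)^{-1/\Xi_o}$ for some $\delta>0$.
\end{assumption}

\begin{assumption}\label{as:exact}
Signals are generated from exact estimates, that is, with $\efu^i(\cdot,a^{-i}_{(k)})$ in place of $\hat u^i_{(k)}(\cdot)$.
\end{assumption}

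Multiplying the agents' signaling probabilities then gives
\begin{equation}\label{eq:prob}
\Pr(a_{(k)}=a,\ s_k=1)=\frac{\xi^{C-\eSW(a)}}{|A|}\,\mathbb I_{\{a\in\eAeq\}}.
\end{equation}
Let $\alpha>0$ be this probability at $a=\efa^*$, and define the \emph{offset} $\Xi_\varepsilon:=\SW^*-\SW(\efa^*)$. The next assumption is used only to bound the offset.

\begin{assumption}\label{as:robust}
(i) Each $g^i$ is continuous. (ii) For all sufficiently small $\varepsilon$, some optimal equilibrium lies in $\eAeq$.
\end{assumption}

The setting of \cite{KDSb}, from which \cite{KS} takes its offset bound, has Lipschitz $g^i$ and a margin $\eta_o>0$ by which every profile outside $\eAeq$ fails to be an effective equilibrium. Since $\efu^i\to u^i$ as $\varepsilon\to0$, any fixed margin implies (ii). Part (ii) also holds if, at some optimal equilibrium, every deviation of every agent $i$ gains strictly less than $\epsilon^i$.

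\begin{theorem}\label{thm:main}
Let the agents follow the Networked-DOEL dynamics with the counters \eqref{eq:counter}, let Assumptions~\ref{as:gap} and~\ref{as:exact} hold, and let
\[
K\ge K_T:=m\left\lceil\frac{4M^2\log(nT)}{\alpha\, q_m}\right\rceil .
\]
Then $\Pr(\hat a\ne\efa^*)\le1/T$ and
\begin{equation}\label{eq:regret}
\E[R_T]\le T\max\{\Xi_\varepsilon,0\}+\Xi\,(\kappa K+1).
\end{equation}
Under Assumption~\ref{as:robust}, there is a constant $\varepsilon_0>0$ such that $\Xi_\varepsilon\le0$ for $\varepsilon\le\varepsilon_0$, and $\Xi_\varepsilon\le\Xi\varepsilon/\varepsilon_0$ for all $\varepsilon$. Thus $K=K_T\in O(\log T/q_m)$ gives $\E[R_T]\in O(\varepsilon T+\log T)$.
\end{theorem}

Since $q_m\le1$, we also have $K_T\in O(\log T/q_m^2)$, as stated in \cite{KS}. The implied constants do not depend on $\varepsilon$, because $M\le|A|$ and $\alpha$ is bounded below through $\eSW(\efa^*)\ge\sum_i w^ig^i(\min_a u^i(a))$.

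\begin{proof}
Give phase $k$ the score
\[
Y_k:=\begin{cases}\phantom{-}s_k&\text{if }a_{(k)}=\efa^*,\\ -s_k&\text{otherwise.}\end{cases}
\]
The scores are i.i.d.\ and independent of the graphs, and $\Pr(Y_k=1)=\alpha$. By \eqref{eq:prob} and Assumption~\ref{as:gap}, each of the other $M-1$ effective equilibria contributes at most $\xi^{\Xi_o}\alpha\le\alpha/M$ to $\beta:=\Pr(Y_k=-1)$. With $\lambda:=1-\frac1{2M}$, we get
\begin{equation}\label{eq:beta}
\beta\le(1-1/M)\,\alpha\le\lambda^2\alpha,
\end{equation}
and therefore
\begin{equation}\label{eq:mgf}
1-\E[\lambda^{Y_k}]=(1-\lambda)\Big(\alpha-\frac\beta\lambda\Big)\ge\frac{\alpha}{4M^2}=:\gamma .
\end{equation}

Fix an agent $i$ and put $S:=\sum_{k=1}^{K-m+1}r^i_kY_k$. In \eqref{eq:counter}, a counted phase with score $1$ raises the counter of $\efa^{*,i}$, and a counted phase with score $-1$ raises any rival counter by at most one. So $c^i(\efa^{*,i})-c^i(a^i)\ge S$ for all $a^i\ne\efa^{*,i}$, and the agent can err only if $S\le0$, that is, $\lambda^S\ge1$. Hence
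\begin{align*}
\Pr(\hat a^i\ne\efa^{*,i})\le\E[\lambda^S]
&\le\E\prod_{k=1}^{K-m+1}(1-\gamma r^i_k)\\
&\le(1-\gamma q_m)^{\lfloor K/m\rfloor}.
\end{align*}
The first inequality is Markov's. For the second, condition on all the graphs and apply \eqref{eq:mgf} to each phase with $r^i_k=1$. For the third, note that every factor lies in $[0,1]$ and keep only the $\lfloor K/m\rfloor$ factors with $k=1,m+1,2m+1,\ldots$. These depend on disjoint sets of graphs, so they are independent, and \eqref{eq:q} bounds the mean of each.

For $K\ge K_T$ the right side is at most $1/(nT)$, and summing over agents gives $\Pr(\hat a\ne\efa^*)\le1/T$. Exploration costs at most $\kappa K\Xi$. Commitment costs at most $T\max\{\Xi_\varepsilon,0\}$ if $\hat a=\efa^*$, and at most $T\Xi$ otherwise. This proves \eqref{eq:regret}.

Finally, under Assumption~\ref{as:robust}, $\eSW\to\SW$ on the finite set $A$ as $\varepsilon\to0$. So there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every strict inequality $\SW(a)<\SW(a')$ also holds for $\eSW$, and some optimal equilibrium $a_*$ lies in $\eAeq$. Then $\eSW(\efa^*)\ge\eSW(a_*)$ forces $\SW(\efa^*)\ge\SW(a_*)$, so $\Xi_\varepsilon\le0$. For $\varepsilon>\varepsilon_0$, we have $\Xi_\varepsilon\le\Xi\le\Xi\varepsilon/\varepsilon_0$.
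\end{proof}

\begin{remark}
The factor $m/q_m$ in $K_T$ cannot be improved in general. For $n=2$, no link ever appears with probability $(1-p)^K=(1-q_m)^{K/m}$, and then all counters are zero. If ties are broken against $\efa^*$ and $q_m\le1/2$, an error probability of at most $1/T$ therefore requires $K\ge m\log T/(2q_m)$.
\end{remark}

Partial-column polling can endorse a phase with $s_k=0$, and Example~\ref{ex:poll} shows that this can cause linear regret. The same scores give a guarantee when missing entries are rare.

\begin{proposition}\label{prop:partial}
Let $h:=\lceil m/2\rceil$ and $\Delta:=\alpha/M$, and suppose that $1-q_h\le\Delta/4$. Then Theorem~\ref{thm:main} holds for partial-column polling, with $K_T$ replaced by $\lceil32h^2\log(nT)/\Delta^2\rceil$.
\end{proposition}

Since $1-q_h\le n(1-p)^h$, the hypothesis holds if $p=1$ or $m\ge(2/p)\log(4n/\Delta)$.

\begin{proof}
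A column only gains entries, so its $m$ votes are non-increasing. The poll therefore passes exactly when the $h$th vote is $1$. Let $\tilde r_k$ indicate that column $k$ of agent $i$ is complete after $h$ exchanges. In that case the $h$th vote is $s_k$, and $\E[\tilde r_k]\ge q_h$. Charging $-1$ to every other phase shows that the agent can err only if
\[
\tilde S:=\sum_{k=1}^{K-m+1}\big(\tilde r_kY_k-(1-\tilde r_k)\big)\le0 .
\]
By \eqref{eq:beta}, $\E[Y_k]\ge\Delta$, so each term has mean at least $q_h\Delta-(1-q_h)\ge\Delta/2$. Our choice of $K$ gives $K\ge2m$, and so $\E[\tilde S]\ge K\Delta/4$.

McDiarmid's inequality \cite{McDiarmid89} states that if a function $F$ of $K$ independent variables changes by at most $d$ when any one variable changes, then $\Pr(F\le\E[F]-x)\le e^{-2x^2/(Kd^2)}$ for $x>0$. Each of the independent pairs $(Y_k,G_k)$ affects at most $h$ terms of $\tilde S$, all in $[-1,1]$, so we may take $d=2h$. This gives $\Pr(\tilde S\le0)\le e^{-K\Delta^2/(32h^2)}\le1/(nT)$. The last two paragraphs of the proof of Theorem~\ref{thm:main} now apply.
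\end{proof}

\section{ILLUSTRATIVE EXAMPLES}\label{sec:examples}

The following examples satisfy the hypotheses printed in \cite[Theorem~1]{KS}, yet their regret is at least $cT$ with $c>0$ independent of $\varepsilon$. Throughout, there are two agents, $j$ denotes the opponent of $i$, $w^i=1$, and $\varepsilon^i=\varepsilon<1/3$. Signals follow Assumption~\ref{as:exact}, ties go to the largest action, and $g^i(x)=x$ unless stated otherwise.

\begin{example}[Partial columns]\label{ex:poll}
Fix any $p\in(0,1)$ and any $m$. Take the prisoner's dilemma $u^i(a)=a^i+3(1-a^j)$ on $A^i=\{0,1\}$, with $\epsilon^i=2$, $C^i=4$ and $\xi<\min\{1/5,(1-p)^m\}$. All four profiles lie in both $\Aeq$ and $\eAeq$. We have $\SW(a)=6-2(a^1+a^2)$, $\efa^*=(0,0)$ and $\Xi_o=2-3\varepsilon>1$. Thus Assumptions~\ref{as:gap} and~\ref{as:robust} hold, with $\delta=1$.

Let $\pi\ge\xi^4$ be the probability that agent $1$ is content given that it explores action $1$. For action $0$ this probability is $\xi\pi$. Under partial-column polling, being content is necessary for endorsement. It is also sufficient if no link appears in the window, an independent event of probability $(1-p)^m$. Each polled phase therefore adds at least
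\[
\mu:=\tfrac12\,\xi^4\big((1-p)^m-\xi\big)>0
\]
to the mean of $c^1(1)-c^1(0)$. This difference never exceeds the number of polled phases, so it is positive with probability at least $\mu$ when $K\ge m$. When $K<m$, the tie rule selects action $1$. In expectation, each commitment stage thus costs at least $2\mu$, and each exploration stage costs $2$. Hence $\E[R_T]\ge2\mu T$ for every $K$.
\end{example}

\begin{example}[A fragile optimum]\label{ex:fragile}
Here the optimal equilibrium does not survive trembles, in the sense of \cite{Selten75}. Let $A^i=\{0,1,2\}$, $\epsilon^i=0$ and $u^i(a)=v(a^i,a^j)$, where
\[
v(0,0)=v(1,0)=3,\quad v(1,1)=2,\quad v(2,2)=1,
\]
and $v=0$ elsewhere. The equilibrium $(0,0)$ has welfare $6$, and every other profile has welfare at most $4$. In the effective game, action $1$ strictly dominates action $0$. The effective equilibria are $(1,1)$ and $(2,2)$, with $\Xi_o=2+2\varepsilon/3$, so Assumption~\ref{as:gap} holds with $\xi=1/2$ and $\delta=1$.

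An agent exploring action $0$ is never content, so under either polling rule it never commits to $0$. Each exploration stage costs $4$ in expectation. Hence $\E[R_T]\ge2T$ for every $K$, and Assumption~\ref{as:robust}(ii) cannot be dropped.

Continuity cannot be dropped either. On $\{0,1\}^2$ with $\epsilon^i=0$, let the payoffs be $(3,1)$ at $(0,0)$, $(2,3)$ at $(1,1)$, and zero elsewhere. Take $g^1(x)=x+2\,\mathbb I_{\{x\ge3\}}$ and $\xi=1/9$. Both $\Aeq$ and $\eAeq$ consist of the two diagonal profiles. Their welfares are $6$ and $5$, but their effective welfares are $4(1-\varepsilon/2)$ and $5(1-\varepsilon/2)$. So Assumption~\ref{as:gap} holds and $\Xi_\varepsilon=1$. With the counters \eqref{eq:counter} and $K\ge K_T$, the agents commit to $(1,1)$ with probability at least $1-1/T$, which gives $\E[R_T]\ge T-1$.
\end{example}

\section{CONCLUSION}\label{sec:conclusion}

We derived the regret bound for Networked-DOEL from one exponential moment of one signed sum. The argument gives an exploration length linear in $1/q_m$ and purely logarithmic regret for small $\varepsilon$. It works because a phase with missing signals contributes nothing to the counters. If missing signals are ignored in the vote instead, the guarantee survives for deep tables but fails in general. Determining the least table depth that suffices for that rule is a natural next question.

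\end{document}
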